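# Local Pigeon Inequalities for Clique Partitioning with a Minimum Clique Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $R(G,S)$ be the polytope of partitions of a complete graph $G=(V,E)$ on $n\ge 2S+1$ vertices into cliques of at least $S\ge2$ vertices. Ji and Mitchell determined when the pigeon inequalities, which use $\lfloor n/S\rfloor$ holes, define facets of $R(G,S)$. We extend these inequalities to subsets $W\subseteq V$: the number of holes drops to $\lfloor |W|/S\rfloor$, and an explicit term accounts for edges leaving $W$. Their theorem concerns $W=V$. We give a necessary and sufficient facet condition for all $W\ne V$. For fixed $S\ge3$ it yields $(1-1/S+o(1))3^n$ facets, compared with fewer than $2^n$ before. We also answer their question of lifting the flower inequality to a facet, provided at least $2S+1$ vertices lie outside the flower. If in addition the flower has between $S+2$ and $2S-1$ vertices, we list all facets containing its face.

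*Key words:* clique partition; minimum cluster size; facets; lifting

## 1 Introduction

Let $G=(V,E)$ be the complete graph on $n$ vertices and let $S\ge2$ be an integer. A partition of $V$ is *feasible* if each of its parts, called clusters, has at least $S$ vertices. Its incidence vector has $x_{ij}=1$ if $i$ and $j$ share a cluster, and $x_{ij}=0$ otherwise. The clique partition problem with minimum clique size is

$$\min\{c^Tx : x\in R(G,S)\},$$

where $R(G,S)$ is the convex hull of these vectors. We assume $n\ge2S+1$ throughout.

Grötschel and Wakabayashi [2] studied the polytope $P(G)$ of partitions without a size bound. Chopra and Rao [1] studied partitions into at most $k$ clusters and derived facets from the pigeonhole principle. Ji and Mitchell [3] applied these *pigeon inequalities* to $R(G,S)$ with $k=\lfloor n/S\rfloor$. Their main theorem, quoted below as Theorem 6, says when they remain facets. Labbé and Özsoy [5] treated such inequalities for cluster sizes bounded on both sides.

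In these results the number of holes bounds the number of clusters in the whole graph. A pigeon inequality for $R(G,S)$ therefore needs more than $n/S$ pigeons. Moreover, Theorem 6 supplies at most one facet when $n\equiv0$ or $1 \pmod S$.

We replace the global count by a local one. At most $\lfloor|W|/S\rfloor$ clusters fit inside a set $W$, an observation that Ji and Mitchell [4] used for cuts on the cluster variables of a column generation model. So a set $Q\subseteq W$ can meet more clusters only by using edges from $Q$ to $V\setminus W$. Charging for these edges gives the *local pigeon inequalities*, which to our knowledge are new. They include the pigeon inequalities ($W=V$) and the lifted flower inequalities of [3] ($Q=W$, $|W|<2S$).

Our main result, Theorem 8, decides for every pair $Q\subseteq W\ne V$ in this family whether the inequality defines a facet. In particular, each pigeon facet of [3] lifts explicitly to a facet whenever $2S+1$ or more vertices are added to the graph. So do many pigeon inequalities that are not facets themselves.

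Section 3.2 solves the flower lifting problem left open in [3, Section 3.4.1], assuming $|V\setminus W|\ge2S+1$. Section 4 shows that, for $S\ge3$ and large $n$, one local inequality with three pigeons can raise the bound from the inequalities of [3] by a factor of at least $2S-2/3$.

### 1.1 Notation and Definitions

For $g\in\mathbb R^E$ and disjoint $A,B\subseteq V$, let $g(A)$ be the sum of $g$ over the edges inside $A$, and $g(A,B)$ the sum over the edges between $A$ and $B$. For a vector $\mu$ indexed by vertices, $\mu(A)=\sum_{i\in A}\mu_i$. We omit braces around singletons and put $s_+=\max\{s,0\}$. Define

$$\sigma_v=x(v,V-v)-(S-1),\qquad y(A)=\binom{|A|}2-x(A).$$

At a partition, $\sigma_v$ is the size of the cluster of $v$ minus $S$, and $y(A)$ counts the separated pairs in $A$.

**Definition 1** *A* **root** *of a valid inequality is a feasible partition that satisfies it at equality. A division of a set into $k$ blocks is* **balanced** *if the block sizes differ by at most one.*

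If $p$ points are divided into $k$ possibly empty blocks, the number of pairs inside blocks is at least

$$\pi_k(p)=\sum_{i=0}^{p-1}\lfloor i/k\rfloor ,$$

with equality exactly for balanced divisions. The function $\pi_k$ is convex.

## 2 Polyhedral Background

We collect the known facts needed later.

**Theorem 2** ([3], Theorem 13) *If $N\ge2S+1$, then $R(K_N,S)$ is full dimensional.*

**Lemma 3** (see [6]) *Let $P$ be a full dimensional polytope and $F$ a nonempty proper face, defined by a valid inequality.*

*(i) $F$ is a facet if and only if every linear function constant on $F$ is a multiple of the left side of that inequality.*

*(ii) The affine functions that are nonnegative on $P$ and vanish on $F$ form a pointed cone. Its extreme rays correspond to the facets containing $F$.*

The next lemma follows by exchanging one element for another.

**Lemma 4** *Let $1\le s<|X|$. If all $s$-subsets of a weighted set $X$ have the same weight, then all elements of $X$ have the same weight.*

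**Theorem 5** (Rado [7]) *Let $\nu^*_1\ge\dots\ge\nu^*_w$. The convex hull of the coordinate permutations of $\nu^*$ consists of the vectors $\nu$ such that $\nu(A)\le\nu^*_1+\dots+\nu^*_{|A|}$ for all $A\subseteq\{1,\dots,w\}$, with equality for the full set.*

## 3 Cutting Planes

Throughout this section $Q\subseteq W\subseteq V$, and

$$|W|=kS+r,\qquad k\ge1,\qquad 0\le r<S,\qquad p=|Q|>k.$$

We write $U=V\setminus W$, $Z=W\setminus Q$, $m=|U|$ and $d=S-r$.

### 3.1 Pigeon Inequalities

#### 3.1.1 Pigeon Inequalities on the Whole Graph

**Theorem 6** ([3], Theorem 19) *Let $W=V$ and $k\nmid p$. The pigeon inequality $x(Q)\ge\pi_k(p)$ is valid for $R(G,S)$. It defines a facet if and only if $r\ge2$, or $r=1$ and $Q=V$.*

#### 3.1.2 Local Pigeon Inequalities for $R(G,S)$

If $b$ of the $p$ pigeons move to an extra hole, the saving per pigeon moved is

$$\varphi(b)=\frac1b\left(\pi_k(p)-\pi_k(p-b)-\binom b2\right).$$

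Put $a=\max\{1,\,p-kS\}$ and $\lambda=\varphi(a)$. The **local pigeon inequality** is

$$d\,x(Q)+\lambda\,x(Q,U)\ \ge\ d\,\pi_k(p). \tag{1}$$

For $p\le kS+1$ the coefficient is simply $\lambda=\lfloor (p-1)/k\rfloor\ge1$. For $W=V$, (1) is the pigeon inequality multiplied by $d$.

Two types of feasible partition will matter.

* **Type I.** Exactly $k$ clusters meet $Q$. They lie inside $W$ and divide $Q$ in a balanced way.
* **Type II.** Exactly $k+1$ clusters meet $Q$. They have $S$ vertices each and cover $W$, so they contain $d$ vertices of $U$. One of them has exactly $a$ vertices of $Q$, and the other $k$ divide the rest of $Q$ in a balanced way. Each of the $d$ vertices of $U$ shares its cluster with exactly $a$ vertices of $Q$.

**Theorem 7** *Inequality (1) is valid for $R(G,S)$. If $r\ge1$, its roots are exactly the partitions of types I and II. If $r=0$, then in each root every cluster meeting $Q$ has exactly $S$ vertices.*

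**PROOF.** (a) We first show that for $1\le b\le p$,

$$d\,\varphi(b)\le\lambda\bigl(d+(a-b)_+\bigr),\quad\text{with equality only for } b=a. \tag{2}$$

The number $\varphi(b)$ is the mean of $\theta_0,\dots,\theta_{b-1}$, where $\theta_i=\lfloor(p-1-i)/k\rfloor-i$. This sequence drops by 1 or 2 at each step. Hence $0<\varphi(b)-\theta_b\le b+1$ for $b<p$, and

$$0<\varphi(b)-\varphi(b+1)=\frac{\varphi(b)-\theta_b}{b+1}\le1 .$$

This proves (2) for $b\ge a$. If $b<a$, then $a=p-kS\le r$ and $\theta_i\ge S-i$ for $i<a$. Thus $\lambda\ge S-(a-1)/2>d$, and

$$d\varphi(b)\le d\lambda+d(a-b)<\lambda(d+a-b).$$

(b) Take a feasible partition, and let $C_1,\dots,C_j$ be its clusters meeting $Q$. Put $b_i=|C_i\cap Q|$ and $u_i=|C_i\cap U|$, numbered so that $b_1\ge\dots\ge b_j$. If $j\le k$, then (1) holds, with equality exactly for type I. When $r=0$, the $k$ clusters of a type I partition that meet $Q$ all have size $S$. From now on assume $j>k$.

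Let $j'=\max\{k,\ |\{i:b_i\ge a\}|\}$. For $h\ge1$ let $j_h=|\{i\le j':b_i\ge h\}|$. The first $j_h$ clusters contain at least $j_hS$ vertices, of which at most $kS+r$ lie in $W$. Therefore

$$\sum_{i\le j_h}u_i\ \ge\ \bigl((j_h-k)S-r\bigr)_+\ \ge\ d\,(j_h-k)_+ . \tag{3}$$

Summing over $h$ gives $\sum_{i\le j'}b_iu_i\ge d\sum_{k<i\le j'}b_i$.

If $i>j'$, then $b_i<a$. In that case $|Z|=r-a$, so $u_i\ge S-b_i-|Z|=d+a-b_i$. Altogether,

$$x(Q,U)=\sum_i b_iu_i\ \ge\ \sum_{i>k}b_i\bigl(d+(a-b_i)_+\bigr). \tag{4}$$

(c) The function $\ell\mapsto\pi_k(p)-\pi_k(p-\ell)$ is concave and vanishes at $0$, so it is subadditive. With $\ell=\sum_{i>k}b_i$ we obtain

$$x(Q)\ \ge\ \pi_k(p-\ell)+\sum_{i>k}\binom{b_i}2\ \ge\ \pi_k(p)-\sum_{i>k}b_i\varphi(b_i). \tag{5}$$

Now (2), (4) and (5) imply (1).

(d) Suppose equality holds in (1). By (2), $b_i=a$ for all $i>k$, so $j'=j$. Equality in (3) for $h=1$ shows that $C_1,\dots,C_j$ have size $S$ and cover $W$, and that $(j-k-1)r=0$. This settles the case $r=0$.

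If $r\ge1$, then $j=k+1$. Equality in (5) makes the first $k$ blocks balanced. Equality in (3) for $h=a+1$ gives $u_i=0$ whenever $b_i>a$. So the partition has type II.

Conversely, a type II partition has $x(Q)=\pi_k(p)-a\lambda$ and $x(Q,U)=ad$, so it is a root. ∎

Roots can be built as follows.

* Let $Q\subseteq W'\subseteq W$ with $|W'|\ge kS$. The blocks of a balanced division of $Q$ into $k$ blocks have sizes all at most $S$ or all at least $S$. So the division extends to a partition of $W'$ into $k$ clusters of size at least $S$. We call such a partition of $W'$ *good*. Any feasible partition of $V\setminus W'$ completes it to a root of type I.
* Let $r\ge1$ and $n\ge(k+2)S$. Choose $A\subset Q$ and $T\subset U$ with $|A|=a$ and $|T|=d$, and a balanced division of $Q\setminus A$ into $k$ blocks. These blocks and $A\cup T$ have size at most $S$, since $p-a\le kS$ and $a\le r$. The vertices of $Z$ fill them all to size exactly $S$. Adding the cluster $U\setminus T$ gives a root of type II.

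The second construction shows that $\lambda$ cannot be lowered when $r\ge1$ and $n\ge(k+2)S$.

**Theorem 8** *Let $W\ne V$. The local pigeon inequality (1) defines a facet of $R(G,S)$ if and only if*

$$r\ge1,\qquad k\ge2,\qquad n\ge\max\{p,kS\}+2S+1, \tag{6}$$

*and one of the following holds:*

*(A) $k\nmid p$;*

*(B) $r\ge2$ and $p=kb$ for an integer $b\le S$;*

*(C) $r=1$ and $p\in\{2k,\,kS\}$.*

**PROOF.** We prove the two directions separately.

**(i) Necessity.** In each excluded case we give a linear function that is constant on the roots and is not a multiple of the left side of (1). A function with coefficients of both signs is never such a multiple. Fix distinct $i,i'\in Q$.

(a) *Suppose $r=0$ or $k=1$.* By Theorem 7, in every root $i$ and $i'$ lie in one cluster or in two clusters of size $S$. Take $\sigma_i-\sigma_{i'}$. In the remaining cases we assume $r\ge1$.

(b) *Suppose $n\le\max\{p,kS\}+2S$.* If there is no root of type II, take $x(Q,U)$. Otherwise put $N=n-(k+1)S$. Then $N\le S+r<2S$, and feasibility forces $N=0$ or $N\ge S$.

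If $N=0$, then every root has $k+1$ clusters of size $S$, because $U\neq\emptyset$. Again take $\sigma_i-\sigma_{i'}$.

If $N\ge S$, then $m=N+d\ge3$. For $u\in U$ put $f_u=a\sigma_u+(N-S)x(u,Q)$. In type I, at most $2S$ vertices lie outside the clusters meeting $Q$. They form one cluster or two clusters of size $S$, so $f_u$ does not depend on $u$. In type II, the $N$ remaining vertices form one cluster, so $f_u=a(N-S)$ for every $u$. Take $f_u-f_{u'}$ with $u\ne u'$.

(c) *Suppose $k\mid p$ and $p>kS$.* For $v\in Q$ put $f_v=d\,x(v,Q-v)+(S-a)\,x(v,U)$. In type I, $f_v=d(p/k-1)$. In type II the blocks of $Q$ have sizes $S,\dots,S,a$ with $a<S$, so $f_v=d(S-1)$. Take $f_i-f_{i'}$.

(d) *Suppose $r=1$ and $p=kb$ with $3\le b\le S-1$.* Put $H=(S-b)\,x(Q,Z)-b\,x(Z)$.

In type I, each of the $k$ clusters has $b$ vertices of $Q$ and needs $S-b$ vertices of $Z$. One vertex of $Z$ is left over. If it joins one of these clusters, it adds $(S-b)b-b(S-b)=0$ to $H$. Elsewhere it also adds $0$. So $H$ is constant on type I.

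In type II the blocks of $Q$ have sizes $b,\dots,b,b-1,1$. Since $b-1>1$, all $d$ vertices of $U$ accompany the singleton. This fixes the number of vertices of $Z$ in each cluster, so $H$ is constant on type II.

Finally, $x(Q,U)$ is $0$ on type I and $d$ on type II. Hence $H-c\,x(Q,U)$ is constant on all roots for a suitable $c$. Unlike (1), it involves edges meeting $Z$.

**(ii) Sufficiency.** Assume (6) and one of (A), (B), (C). Both constructions of roots are then available. Let $g^Tx$ be constant on the roots.

(a) Let $Z'\subseteq Z$ have $\min\{|Z|,r\}$ elements. Then $W\setminus Z'$ has $\max\{p,kS\}$ vertices and admits a good partition. By (6), $|U\cup Z'|\ge2S+1$, so Theorem 2 gives $g=0$ inside $U\cup Z'$. As $Z'$ is arbitrary, $g$ vanishes inside $U$ and between $U$ and $Z$. If $r\ge2$, it also vanishes inside $Z$.

(b) In the type II construction, vary $T$ and keep the division of $W$ fixed. By (a), $g(A,T)$ does not depend on $T$. Since $1\le d<m$, Lemma 4 gives $\sum_{i\in A}(g_{iu}-g_{iu'})=0$ for all $u,u'\in U$. This holds for every $a$-subset $A$ of $Q$, and $a<p$. By Lemma 4 again, there are numbers $\alpha_i$ with

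$$g_{iu}=\alpha_i\qquad(i\in Q,\ u\in U). \tag{7}$$

(c) Let $z\in Z$, and let $C$ be a cluster of a good partition of $W-z$. Take $U$ as a further cluster. Adding $z$ either to $C$ or to $U$ gives a root, so

$$g(z,C)=0. \tag{8}$$

Since $k\ge2$, any two vertices of $Q$ can be placed in different clusters and then exchanged. By (8), $g_{zi}$ has the same value $\beta_z$ for all $i\in Q$. If $r\ge2$ or $|Z|=1$, then $g$ vanishes inside $Z$, and (8) gives $\beta_z=0$.

(d) Now let $r=1$ and $|Z|\ge2$. Then $p<kS$, and the clusters of a good partition of $W-z$ have size exactly $S$.

In case (A), the blocks of $Q$ have two sizes $t$ and $t+1$, with $1\le t<S$. Any $z'\in Z-z$ can be placed with a block of size $t$. Exchanging $z'$ with a vertex from a block of size $t+1$ gives another good partition. By (8), $g_{zz'}=\beta_z$. Then (8) reads $S\beta_z=0$.

In case (C), we have $p=2k$ and $S\ge3$. Each cluster of a good partition of $W-z$ contains $S-2\ge1$ vertices of $Z$. Exchanging them in (8) shows that adjacent edges inside $Z$ have equal coefficients. So $g$ has a constant value $\omega$ inside $Z$, and (8) gives $\beta_z=-(S-2)\omega/2$ for every $z$.

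In this case a type II root divides $Q$ into $k-1$ pairs and two singletons $v,v'$. The clusters of $v$ and $v'$ together hold $S-1$ vertices of $Z$ and $S-1$ vertices of $U$. Keep the other clusters fixed. Give $v$ exactly $s$ of these vertices of $Z$ and $S-1-s$ of these vertices of $U$, and give the rest to $v'$. This is a root for $s=0,1,2$. The value of $g^Tx$ is an affine function of $s$ plus

$$\omega\left(\binom s2+\binom{S-1-s}2\right).$$

Its second difference is $2\omega$, so $\omega=0$ and $\beta_z=0$.

Thus in all cases $g$ vanishes on every edge meeting $Z$.

(e) We show that $g$ is constant inside $Q$. Let $v,i,i'\in Q$ be distinct.

In case (A) we use the exchange argument of [1,3]. Choose a balanced division with $v,i$ in a larger block $B$ and $i'$ in a smaller block $B'$. Moving $v$ to $B'$ keeps it balanced, so $g(v,B-v)=g(v,B')$. Exchange $i$ and $i'$, repeat, and subtract. This gives $g_{vi}=g_{vi'}$.

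In cases (B) and (C), $a=1$. Compare a type I root having a block $B\ni v$ with a type II root in which $v$ is split off from $B$ and joined to $T$, the other blocks of $Q$ being unchanged. This gives $g(v,B-v)=d\alpha_v$. The set $B-v$ is an arbitrary subset of $Q-v$ of size $p/k-1$, and $1\le p/k-1<p-1$. Lemma 4 gives $g_{vi}=g_{vi'}$.

(f) Subtract a multiple of the left side of (1) so that $g=0$ inside $Q$. Type I roots now have $g^Tx=0$. Type II roots then give $d\,\alpha(A)=0$ for every $a$-subset $A$ of $Q$, so $\alpha=0$ by Lemma 4. Hence $g=0$, and Lemma 3(i) applies. ∎

Two examples illustrate the theorem. In both, $S=4$ and $|W|=11<n$, so $k=2$ and $r=3$.

**Example I:** For $|Q|=3$ we obtain $x(Q)+x(Q,U)\ge1$, which defines a facet exactly when $n\ge17$. For comparison, at $n=100$ a pigeon inequality needs at least 26 pigeons, and Theorem 6 gives no facet.

**Example II:** For $Q=W$ we have $a=3$ and $\lambda=10/3$. The inequality $3x(W)+10x(W,U)\ge75$ defines a facet exactly when $n\ge20$.

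**Corollary 9** *For fixed $S\ge3$ and $n\to\infty$, the inequalities (1) define $(1-1/S+o(1))\,3^n$ distinct facets.*

**PROOF.** Assign each vertex independently and uniformly to $Q$, $Z$ or $U$. With probability $1-o(1)$, both $p$ and $m$ are $(1/3+o(1))n$, and $p/k=S/2+o(1)$. Then $p>k\ge2$ and $m\ge2S+1$. Also $k\mid p$ then requires $p=kS/2$. This has probability $o(1)$, since $p$ is binomial given $W$.

The residue $r$ is asymptotically uniform, so Theorem 8 gives a facet with probability $1-1/S+o(1)$. When $m\ge2$, the support of (1) determines $Q$ and $U$, so these facets are distinct. ∎

#### 3.1.3 How to Find Violated Local Pigeon Inequalities

Fix a point $\bar x$ and a set $Q$. The numbers $d$, $\lambda$ and $\pi_k(p)$ depend on $W$ only through its size. For each size, the best $U$ consists of the $n-|W|$ vertices $u\notin Q$ with the smallest values $\bar x(u,Q)$. One sort therefore handles all $W\supseteq Q$. For fixed $p_0$, the inequalities (1) with $p\le p_0$ can be separated exactly in $O(n^{p_0+1}\log n)$ arithmetic operations.

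### 3.2 Flower Inequalities

Let $w=|W|=S+r$ with $1\le r<S$. Taking $Q=W$ gives $k=1$, $a=r$ and $\lambda=S$. Then (1) becomes the lifted flower inequality of [3, Theorem 21]:

$$(S-r)\,x(W)+S\,x(W,U)\ \ge\ (S-r)\binom w2. \tag{9}$$

By Theorem 8 it never defines a facet. In a type I root, $W$ is a cluster. In a type II root, $W\setminus A$ and $A\cup T$ are clusters of size $S$, where $|A|=r$.

For $\mu\in\mathbb R^W$ with $\mu(W)=S$, define

$$\Phi_\mu(x)=\sum_{i\in W}\mu_i\sigma_i+y(W)-rS .$$

This function vanishes on both types of root. For the uniform vector $\bar\mu_i=S/w$, the function $w\Phi_{\bar\mu}$ is the slack of (9). For $r\ge2$ we obtain facets by making the weights unequal. For $0\le s\le r$ put

$$D_s=\max\{m-w+2s,\ m-2S+r\},\qquad \psi(s)=\frac{s(r-s)}{D_s}.$$

**Theorem 10** *Let $2\le r<S$ and $m\ge2S+1$. For distinct $v_1,\dots,v_r\in W$, set*

$$\mu_{v_s}=\psi(s-1)-\psi(s)\quad(1\le s\le r),\qquad \mu_i=1\ \text{ for all other } i\in W.$$

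*Then $\Phi_\mu\ge0$ defines a facet of $R(G,S)$. These $w!/S!$ facets are distinct, and no other facet contains the face of (9). Inequality (9) is a positive multiple of their sum.*

**PROOF.** Let $M$ be the set of all $\mu$ with $\mu(W)=S$ for which $\Phi_\mu\ge0$ is valid.

(i) We show that the facets containing the face of (9) correspond to the extreme points of $M$.

Let $f=g^Tx-\gamma$ vanish on the roots of (9). Type I roots and Theorem 2 give $g=0$ inside $U$. The argument for (7) gives numbers $\mu_i$ with $g_{iu}=\mu_i$ for $i\in W$ and $u\in U$. So we can write

$$f=\sum_{i\in W}\mu_i\sigma_i+\sum_{\{i,j\}\subseteq W}g'_{ij}(1-x_{ij})-\gamma'.$$

Type II roots give $g'(A,W\setminus A)=\gamma'$ for all $r$-subsets $A$ of $W$.

Take distinct $i,j,v,v'\in W$ and an $(r-2)$-subset $A_0$ of $W$ avoiding them. Form the alternating sum of the four equations in which $A$ consists of $A_0$, one of $i,j$, and one of $v,v'$. It shows that $\Delta=g'_{iv}-g'_{jv}$ does not depend on $v$. Comparing $A_0\cup\{v,i\}$ with $A_0\cup\{v,j\}$ gives $(S-r)\Delta=0$. Hence $g'$ has a constant value $c$, and

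$$f=\sum_{i\in W}\mu_i\sigma_i+c\,(y(W)-rS).$$

A type I root gives $\mu(W)=cS$.

Suppose that $f$ is nonnegative and not identically zero on $R(G,S)$. The same is then true of its average over the permutations of $W$, which is $c\,\Phi_{\bar\mu}$. So $c>0$, and the cone of Lemma 3(ii) is the cone over $\{\Phi_\mu:\mu\in M\}$.

(ii) We show that a vector $\mu$ with $\mu(W)=S$ lies in $M$ if and only if

$$\mu_i\le1\quad(i\in W),\qquad \mu(A)\ge-\psi(|A|)\quad(A\subset W,\ 1\le|A|<r). \tag{10}$$

(a) Let $\mu\in M$ and $1\le s=|A|<r$. Suppose $W\setminus A$ is a cluster and $A$ forms a cluster with $\tau$ vertices of $U$. Then

$$\Phi_\mu=\mu(A)(\tau-w+2s)+s(r-s). \tag{11}$$

Take $A=\{i\}$ and $\tau=S-1$, with the rest of $U$ as a third cluster. This gives $(r-1)(1-\mu_i)\ge0$. Taking $\tau=m$ instead, for any $A$, gives $\mu(A)(m-w+2s)+s(r-s)\ge0$.

Next split $W\setminus A$ into parts of sizes $S$ and $r-s$. Fill the second to size $S$ from $U$, and join the rest of $U$ to $A$. This gives $\mu(A)(m-2S+r)+s(r-s)\ge0$. So (10) holds.

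(b) Conversely, assume (10) and take a feasible partition. Call the nonempty intersections of its clusters with $W$ its *traces*. The cluster with trace $B$ contains $(S-|B|)_++\eta_B$ vertices of $U$, for some $\eta_B\ge0$. Then

$$\Phi_\mu=\Phi^0+\sum_B\mu(B)\eta_B,\qquad \Phi^0=\sum_B\mu(B)(|B|-S)_++y(W)-rS .$$

If some trace has negative weight, let $A$ be one of least weight. Otherwise let $A=\emptyset$. Put $s=|A|$. Since $\mu(A)=S-\mu(W\setminus A)\ge s-r$, we have $s<r$. We claim that

$$\Phi^0\ge s(r-s). \tag{12}$$

If all traces have size at most $S$, convexity gives $x(W\setminus A)\le\binom S2+\binom{r-s}2$. Hence $y(W)\ge s(w-s)+S(r-s)=rS+s(r-s)$, which is (12).

Otherwise exactly one trace $L$ has size $S+\ell$ with $\ell\ge1$. The set $W\setminus(L\cup A)$ has $r-\ell-s$ vertices, so $\mu(L)\ge S-(r-\ell-s)$. Therefore

$$\Phi^0\ge\ell(S-r+\ell+s)+(S+\ell)(r-\ell)+s(r-\ell-s)-rS=s(r-s).$$

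This proves (12).

(c) If $A=\emptyset$, then $\Phi_\mu\ge\Phi^0\ge0$. So let $A\ne\emptyset$.

If there are at least three traces, then $\sum_B(S-|B|)_+\ge3S-w$. Thus $\sum_B\eta_B\le m-2S+r\le D_s$. By (10) and (12),

$$\Phi_\mu\ge s(r-s)+\mu(A)D_s\ge0.$$

If the only traces are $A$ and $W\setminus A$, then $\mu(A)<0<\mu(W\setminus A)$. So $\Phi_\mu$ is smallest when all of $U$ joins $A$. By (11) with $\tau=m$, the same lower bound holds. Hence $\mu\in M$.

(iii) It remains to find the extreme points of $M$. Put $\nu=\mathbf 1-\mu$. Let $h(s)=s+\psi(s)$ for $s\le r$, and $h(s)=r$ for $s\ge r$. By (ii), $M$ is described by

$$\nu(W)=r,\qquad \nu(A)\le h(|A|)\quad(A\subseteq W).$$

On $[0,r]$, $\psi$ is the minimum of $s(r-s)/(m-2S+r)$ and $s(r-s)/(\rho+2s)$, where $\rho=m-w>0$. Both functions are strictly concave; the second has second derivative $-2\rho(\rho+2r)/(\rho+2s)^3$. So the increments $h(s)-h(s-1)$ strictly decrease for $1\le s\le r$. The last is $1-(r-1)/D_{r-1}$, which is positive because $D_{r-1}\ge r+1$.

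By Theorem 5, the vectors $\nu$ form the convex hull of the permutations of these $r$ distinct positive increments and $S$ zeros. There are $w!/S!$ such permutations. They lie on a sphere, so all are extreme. They give the vectors $\mu$ in the statement, whose mean is $\bar\mu$. ∎

**Example III:** Let $S=3$, $W=\{1,\dots,5\}$ and $m=7$. The face of (9) lies in exactly 20 facets. They are obtained by permuting $W$ in

$$\tfrac14(\sigma_2-\sigma_1)+\sigma_3+\sigma_4+\sigma_5+y(W)\ge6 .$$

The case $r=1$ needs a different inequality, supported on two stars. Labbé and Özsoy [5] also study inequalities with such supports. We have not compared (13) with theirs and claim no novelty for the inequality itself.

**Theorem 11** *Let $|W|=S+1$ and $m\ge2S+1$. For distinct $i,j\in W$ and $Z=W\setminus\{i,j\}$, the inequality*

$$(S-1)x_{ij}+2x(i,U)+x(i,Z)-x(j,Z)\ \ge\ S-1 \tag{13}$$

*defines a facet of $R(G,S)$. The sum of (13) over all ordered pairs $(i,j)$ is twice (9).*

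**PROOF.** In the sum the terms involving $Z$ cancel, which gives the last statement.

If $i$ and $j$ share a cluster, then $x(i,Z)=x(j,Z)$. So (13) holds, with equality when that cluster lies in $W$. Otherwise $x(j,Z)\le S-1-x(i,Z)$, and the left side is at least $2\sigma_i+S-1$. Equality holds when $\sigma_i=0$ and the clusters of $i$ and $j$ cover $Z$.

Let $g^Tx=\gamma$ on all roots. For $z\in Z$, the cluster $W-z$ together with any feasible partition of $U\cup z$ is a root. By Theorem 2, $g$ vanishes inside $U$ and between $U$ and $Z$. Comparison with the root $\{W,U\}$ gives $g(z,W-z)=0$.

For $Y\subseteq Z$, fill $Y\cup i$ and $(Z\setminus Y)\cup j$ to size $S$ from $U$. Let the other $m-S+1\ge S+2$ vertices form a third cluster. This is a root. Moving a vertex from the third cluster to that of $j$ shows that $g_{ju}=0$ for $u\in U$. For $Y=\emptyset$, exchanges between the third cluster and that of $i$ show that $g_{iu}$ has a constant value $2c$. Hence

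$$g(i,Y)+g(j,Z\setminus Y)+g(Y)+g(Z\setminus Y)+2c(S-1-|Y|)=\gamma\qquad(Y\subseteq Z).$$

The left side is a multilinear polynomial in the indicator vector of $Y$. Its quadratic terms give $g=0$ inside $Z$, and its linear terms then give $g_{iz}-g_{jz}=2c$. With $g(z,W-z)=0$ we get $g_{iz}=c$ and $g_{jz}=-c$.

Finally, $Y=Z$ gives $\gamma=c(S-1)$, and the root $\{W,U\}$ gives $g_{ij}=\gamma$. So $g^Tx$ is $c$ times the left side of (13). ∎

## 4 Strength of the Local Inequalities

Let $S\ge3$, $|W|=3S-1$ and $|Q|=3$. Then (1) reads $x(Q)+x(Q,U)\ge1$. The next result shows how far this is from being implied by the inequalities used in [3].

**Proposition 12** *In this setting let $m\ge2S^2$. There is a point $\bar x\in P(G)$ that satisfies all size constraints $\sigma_v\ge0$ and all pigeon and flower inequalities of [3], and has*

$$\bar x(Q)+\bar x(Q,U)=\frac3{6S-2}.$$

**PROOF.** Let $\bar x$ be the mean of the following random partition. The set $U$ is always a cluster. With probability $\varepsilon=1/(6S-2)$, so is $W$. Otherwise $W$ is split uniformly at random into parts of sizes $S,S,S-1$, each containing one vertex of $Q$. Then $\bar x(Q)+\bar x(Q,U)=3\varepsilon$.

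There are never more than $4\le\lfloor n/S\rfloor$ clusters, so the pigeon inequalities hold.

Given that $W$ is split, a vertex $v\in W$ lies in the short part with probability $1/3$ or $(S-2)/(3S-4)<1/3$. So at $\bar x$,

$$\sigma_v\ge\varepsilon(2S-1)-(1-\varepsilon)/3=0 .$$

For $u\in U$ we have $\sigma_u=m-S$.

The lifted flower inequality on a set $X$ of size $S+q$, $0\le q<S$, is equivalent to

$$\frac S{S+q}\sum_{v\in X}\sigma_v+y(X)\ge qS .$$

The unlifted one in [3] has coefficient 1 in place of $S/(S+q)$, so it follows from this and the size constraints. If $X$ meets $U$, the first term is at least $(m-S)/2\ge qS$.

Now let $X\subseteq W$. Given that $W$ is split, two of its vertices share a part with probability $0$, $1/3$ or $(S-2)/(3S-4)$. So each pair is separated with probability at least

$$\frac23(1-\varepsilon)=\frac{2S-1}{3S-1}\ge\frac S{2S-1},$$

where we used $S\ge3$. The set $X$ has $\binom{S+q}2=q(2S-1)+\binom{S-q}2$ pairs. Hence $y(X)\ge qS$. ∎

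## 5 Conclusions and Future Work

The pigeon and lifted flower inequalities belong to one family indexed by pairs $Q\subseteq W\subseteq V$. Theorem 8 extends the facet characterization of Ji and Mitchell from $W=V$ to all $W$. When at least $2S+1$ vertices lie outside a flower of size between $S+1$ and $2S-1$, Theorems 10 and 11 express its inequality as a positive combination of explicit facets.

We have not lifted flowers with fewer outside vertices, nor listed all facets containing the face of a flower of size $S+1$. The effect of the local inequalities in a branch-and-cut code also remains to be tested.

## References

[1] S. Chopra and M. R. Rao. The partition problem. *Mathematical Programming*, 59:87–115, 1993.

[2] M. Grötschel and Y. Wakabayashi. Facets of the clique partitioning polytope. *Mathematical Programming*, 47:367–387, 1990.

[3] X. Ji and J. E. Mitchell. The clique partition problem with minimum clique size requirement. Technical report, Rensselaer Polytechnic Institute, 2005.

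[4] X. Ji and J. E. Mitchell. Branch-and-price-and-cut on the clique partitioning problem with minimum clique size requirement. *Discrete Optimization*, 4(1):87–102, 2007.

[5] M. Labbé and F. A. Özsoy. Size-constrained graph partitioning polytopes. *Discrete Mathematics*, 310(24), 2010.

[6] G. L. Nemhauser and L. A. Wolsey. *Integer and Combinatorial Optimization*. John Wiley & Sons, 1999.

[7] R. Rado. An inequality. *Journal of the London Mathematical Society*, 27:1–6, 1952.
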